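\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Low-Rank Matrix Format Is Asymptotically Optimal Among Tree Formats for a Class of Analytic Stochastic Diffusion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ranks needed to approximate, to accuracy $\epsilon=e^{-L}$, the solution of a uniformly elliptic diffusion problem in dimension $d=2$ or $3$ whose coefficient is a Karhunen--Lo\`eve expansion in $m$ uniform random variables. For smooth data satisfying a nondegeneracy condition, the rank between the spatial and stochastic variables is at least of order $L^d$, however small the variance. In particular, the singular values do not decay exponentially. We then consider all other separations of the variables. Suppose that the data are analytic, the modes satisfy completeness and independence conditions, and $m$ is large. After almost any small perturbation of the mean by finitely many discarded modes, every tree tensor network with dense cores needs at least of order $L^{m+d}$ entries. If the boundary is analytic and the data are analytic up to it, the two-factor format of low-rank stochastic Galerkin solvers attains both bounds. The conditions on the modes are verified for the exponential and squared exponential covariances. Constants depend on the problem, including $m$, but not on $\epsilon$.
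\end{abstract}

\section{Introduction}
The stochastic Galerkin solution of a diffusion problem with a random coefficient is a matrix with $N_x$ rows and $N_\xi=\binom{m+p}{p}$ columns, where $m$ is the number of random variables and $p$ is the polynomial degree. Low-rank solvers, such as the Krylov methods of \cite{KrTo} and the multigrid method of Elman and Su \cite{ElSu}, store this matrix as two factors of rank $k$, using $(N_x+N_\xi)k$ numbers. Their value rests on two questions. How large must $k$ be? Could much more be saved by also separating the random variables from one another, as in \cite{BCD,BaYa,BaGr,KhSc}?

Most available results are upper bounds. Let $\epsilon$ be the accuracy and $L=\log(1/\epsilon)$. Polynomial expansion in the random variables gives $k=O(L^m)$, and better bounds hold for some piecewise constant coefficients \cite{BaCo}; see also \cite{KrTo}. For analytic data, spatial regularity gives an exponent independent of $m$ \cite{MaSc}. Lower bounds were obtained in \cite{BCD} for special examples with infinitely many parameters. For truncated Karhunen--Lo\`eve (KL) expansions with small variance, the computations in \cite{ElSu} suggest exponential decay of the singular values, that is, $k=O(L)$. We are not aware of matching lower bounds for such expansions.

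In this paper we answer both questions, up to constant factors, for a class of analytic problems in spatial dimension $d=2,3$. Theorem~\ref{thm:rank} shows that for smooth data satisfying a nondegeneracy condition,
\[
k\ge c\left(\frac{\log(1/\epsilon)}{\log(2+1/\sigma)}\right)^d
\]
once the quotient is large, where $\sigma$ is the standard deviation. This applies to both covariance models of \cite{ElSu} as soon as $m\ge3$. Theorem~\ref{thm:main} treats the rank between $(x,\xi_l:l\in S)$ and the other random variables, for every index set $S$, and gives the lower bound
\[
cL^{\min\{|S|+d,\;m-|S|\}}.
\]
It requires analytic data, completeness and independence conditions on the modes, large $m$, and a generic, arbitrarily small perturbation of the mean. It implies that every Tucker, tensor train or hierarchical approximation has at least $cL^{m+d}$ core entries. When the boundary and the data on $\overline D$ are analytic, these exponents are exact, and $L^{m+d}$ is the order of $kN_\xi$. Thus, as $\epsilon\to0$, no tree format improves on the two-factor format by more than a constant factor, which may depend on $m$.

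The method is suggested by Table~4.3 of \cite{ElSu}. With tolerance $10^{-6}$, the ranks there are $13,51,136$ for $\sigma=0.001,0.01,0.1$. With tolerance $10^{-4}$, they are $12,54,128$ for $\sigma=0.01,0.1,0.3$. Variance and tolerance seem to be interchangeable. We prove that they are, and that the exchange extends to complex parameters. Ranks at small variance can then be bounded from below by studying coefficients that nearly vanish, or for which the differential operator is singular. Analytic continuation is a standard source of upper bounds on ranks \cite{Webb}; here it gives lower bounds.

The paper is organized as follows. Section~\ref{sec:model} describes the problem, the formats and the known upper bounds. Section~\ref{sec:lr} proves the bound on $k$ and shows how complex singularities force large ranks. Section~\ref{sec:opt} constructs such singularities and proves optimality of the matrix format. The hypotheses are checked for the benchmark problems in section~\ref{sec:bench}, and section~\ref{sec:concl} concludes.

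\section{Model problem}\label{sec:model}
Let $D\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $V=H_0^1(D)$ with $\|v\|_V=\|\nabla v\|_{L^2}$. We consider the solution $u(\cdot,y)\in V$ of
\begin{equation}\label{eq:pde}
-\nabla\cdot(a(x,y)\nabla u(x,y))=f(x),\qquad a(x,y)=c_0(x)+\sum_{l=1}^m y_lc_l(x).
\end{equation}
The data are real, $f\in L^2(D)$, $c_l\in C(\overline D)$ and $c_0>0$. The parameters are $y=\sigma\xi$ with $\xi$ uniformly distributed on $\Gamma=[-1,1]^m$. In a KL expansion, the \emph{modes} $c_1,c_2,\ldots$ are scaled eigenfunctions of the covariance operator, ordered by nonincreasing eigenvalue. We always assume that $\sigma>0$ is \emph{admissible}, meaning that $\sigma\sum_{l=1}^m|c_l|<c_0$ on $\overline D$. By the Neumann series, $y\mapsto u(\cdot,y)$ is then holomorphic and bounded on a complex polydisc of radius larger than $\sigma$.

Errors are measured in $V\otimes L^2(\Gamma)$. Throughout, $L=\log(1/\epsilon)$, $\epsilon$ is small, and $c,C$ are positive constants independent of $\epsilon$. Spaces are complexified when necessary, and the dot product is always bilinear.

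\subsection{Low-rank formats}
For a proper subset $S\subset\{1,\ldots,m\}$ with complement $T$, let $r_S(\epsilon)$ be the least $r$ such that $u$ is within $\epsilon$ of a sum
\begin{equation}\label{eq:sep}
\sum_{i=1}^r g_i(x,y_S)\,h_i(y_T).
\end{equation}
Write $k(\epsilon)=r_\emptyset(\epsilon)$. The factors are arbitrary, so lower bounds on these ranks hold for every mesh, polynomial degree and solver. The \emph{matrix format} is \eqref{eq:sep} with $S=\emptyset$, $r=k$, and $h_i$ polynomials of total degree at most $p$. It consists of $k$ spatial functions and $kN_\xi$ further numbers.

A \emph{tree tensor network} is based on a tree with leaves $x,y_1,\ldots,y_m$. Each edge $e$ carries an index with $r_e$ values. Each leaf holds $r_e$ functions of its variable, and each interior vertex holds a dense array, its core, with one index for each incident edge. The represented function is obtained by summing over all indices. The Tucker, tensor train and hierarchical formats are of this type. If the error is at most $\epsilon$ and $e$ separates $(x,y_S)$ from $y_T$, then $r_e\ge r_S(\epsilon)$. In particular, at least $k(\epsilon)$ spatial functions are needed. Let $\mathcal N(\epsilon)$ be the least total number of core entries, over all trees and all networks with error at most $\epsilon$.

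\subsection{Upper bounds}
The following estimates are consequences of known results.

\begin{proposition}\label{prop:upper}
Let $\partial D$ be analytic and let $f,c_0,\ldots,c_m$ be analytic on $\overline D$. Then the matrix format attains accuracy $\epsilon$ with $k\le CL^d$ and $p\le CL$. Hence
\[
kN_\xi\le CL^{m+d},\qquad \mathcal N(\epsilon)\le CL^{m+d},\qquad r_S(\epsilon)\le CL^{\min\{|S|+d,\,m-|S|\}}.
\]
For such data on a polygon, the same bounds hold with $d$ replaced by $3$.
\end{proposition}

\begin{proof}
Analytic regularity \cite{MoNi} gives $|\partial_x^\alpha u|\le C^{|\alpha|+1}\alpha!$ on $\overline D\times\sigma\Gamma$. Take Taylor polynomials of degree $CL$ on a fixed cover of $\overline D$, join them by a partition of unity, and project onto $V$. This gives accuracy $\epsilon/2$ in a space of dimension $CL^d$. On a polygon, an $hp$ space of dimension $CL^3$ does the same \cite{GuBa,MaSc}. Then truncate the Taylor series in $y$ at degree $CL$.
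\end{proof}

\section{Low-rank approximation}\label{sec:lr}

\subsection{Variance and tolerance}
Put $L_\sigma=L/\log(2+1/\sigma)$. The exchange between variance and tolerance comes from a form of the classical two-constants estimate.

\begin{lemma}\label{lem:two}
Let $g$ be holomorphic with $|g|\le1$ on the polydisc $\|y\|_\infty<R$ in $\C^m$. Let $0<\sigma<R$ and $\|g(\sigma\,\cdot)\|_{L^2(\Gamma)}\le\epsilon<1$. Then $|g(y)|\le Ce^{-cL_\sigma}$ for complex $\|y\|_\infty\le r_0$, where $r_0,c,C>0$ depend only on $m$ and $R$.
\end{lemma}

\begin{proof}
Rescale so that $R=1$. Expansion in Legendre polynomials gives $A=A(m)\ge1$ such that
$|P(\xi)|\le(At)^n\|P\|_{L^2(\Gamma)}$ whenever $\deg P\le n$, $t\ge1$ and $\|\xi\|_\infty\le t$. Set $r_0=1/(2A)$. Passing to a smaller cube changes $\epsilon$ by a bounded factor, so we may assume $\sigma\le r_0$. Let $P$ be the Taylor polynomial of $g$ of degree $n=\lfloor\log\epsilon/\log\sigma\rfloor$. For $\|y\|_\infty\le1/2$ we have $|g-P|\le2\|y\|_\infty^{n+1}$. Thus $\|P(\sigma\,\cdot)\|_{L^2}\le2\sigma^n$, and on the polydisc of radius $r_0$,
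\[
|g|\le2(Ar_0)^n+2r_0^{n+1}\le3\cdot2^{-n}.\qedhere
\]
\end{proof}

Let $P$ be the orthogonal projection onto an optimal subspace of $V$ of dimension $k(\epsilon)$. Apply the lemma to the functions $((I-P)u,\varphi)_V$ with $\|\varphi\|_V=1$, on the cube $\sigma\Gamma/4$. We obtain
\begin{equation}\label{eq:small}
\|(I-P)u(\cdot,y)\|_V\le Ce^{-cL_\sigma},\qquad y\in\C^m,\quad\|y\|_\infty\le r_0,
\end{equation}
with constants independent of $\sigma$. By Hadamard's three-circles theorem, a bound of this form then holds on $\sigma'\Gamma$ for every fixed admissible $\sigma'$. A subspace that gives $L$ digits at standard deviation $\sigma$ therefore gives $cL_\sigma-C$ digits at $\sigma'$.

\subsection{Rank of the solution matrix}
We now follow \eqref{eq:small} up to the point where ellipticity is lost. The hypothesis is that this can happen at a movable interior point.

\begin{itemize}
\item[(N)] The functions $c_0,\ldots,c_m$ are in $C^3(\overline D)$ and $f$ is Lipschitz. There are $y^*\in\R^m$ and $x^*\in D$, with $f(x^*)\ne0$, such that $a(\cdot,y^*)$ is positive on $\overline D\setminus\{x^*\}$ and vanishes at $x^*$ with positive definite Hessian. The vectors $(c_l(x^*),\nabla c_l(x^*))$, $1\le l\le m$, span $\R^{d+1}$.
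\end{itemize}

This condition does not involve $\sigma$. For $\hat x$ near $x^*$ it provides $\hat y=y^*+O(|\hat x-x^*|)$ such that $\hat a=a(\cdot,\hat y)$ and $\nabla\hat a$ vanish at $\hat x$. There are balls $B_0\Subset B_1\Subset B_2\Subset D$ centered at $x^*$ such that, uniformly for $\hat x\in B_0$,
\[
\hat a\asymp|x-\hat x|^2\ \text{ and }\ |\nabla\hat a|\le C|x-\hat x|\ \text{ on }\overline D,\qquad \Delta\hat a\ge c\ \text{ on }B_2.
\]
For $\mu\in\C\setminus(-\infty,0]$, let $v_\mu$ solve \eqref{eq:pde} with coefficient $\hat a+\mu c_0$, and let $e_\mu=v_\mu-v_{2\mu}$.

\begin{lemma}\label{lem:bump}
Under {\rm(N)}, uniformly for $\hat x\in B_0$,
\begin{equation}\label{eq:eupper}
\|e_{\zeta^2}\|_V\le C|\zeta|^{d/2-1}\left(|\zeta|/\Re\zeta\right)^2,\qquad\Re\zeta>0.
\end{equation}
For small $\delta>0$ there is $\theta_{\hat x}\in V$ of norm one, supported in $|x-\hat x|\le\delta$, with
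\begin{equation}\label{eq:elower}
|(e_{\delta^2},\theta_{\hat x})_V|\ge c\,\delta^{d/2-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\delta^2$ be small, $\alpha=\hat a+\mu c_0$ and $\rho=\delta+|x-\hat x|$, so that $\alpha\asymp\rho^2$. Integration by parts gives $\|v\|_{L^2}\le\|\,|x-\hat x|\nabla v\|_{L^2}$ on $V$. The energy identity therefore bounds $\|v_\mu\|_{L^2}$ and $\|\rho\nabla v_\mu\|_{L^2}$ uniformly. Interior estimates \cite[Chapter~8]{GiTr} then bound $v_\mu$ on $\partial B_2$.

Put $\tilde v=v_\mu+\beta\log\alpha$ with $\beta=f(\hat x)/\Delta\alpha(\hat x)$. In $B_2$,
\[
-\nabla\cdot(\alpha\nabla\tilde v)=f-\beta\Delta\alpha=O(\rho),\qquad
\nabla\cdot(\alpha\nabla\sqrt\alpha)\ge\tfrac12\sqrt\alpha\,\Delta\alpha\ge c\rho.
\]
The maximum principle for $\pm\tilde v+C\sqrt\alpha$ gives $|\tilde v|\le C$. On a ball of radius $c\rho(x)$ about $x\in B_1$, the rescaled equation is uniformly elliptic with a uniformly Lipschitz coefficient. The interior gradient estimate gives $|\nabla\tilde v|\le C/\rho$, and so
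\begin{equation}\label{eq:grad}
|\nabla v_\mu|\le C/\rho\quad\text{in }B_1.
\end{equation}
Subtracting the equations for $v_\mu$ and $v_{2\mu}$ gives
$\int(\alpha+\mu c_0)|\nabla e_\mu|^2=\mu\int c_0\nabla v_\mu\cdot\nabla e_\mu$. Since $d\le3$,
\[
\int\alpha|\nabla e_\mu|^2\le C\mu^2\int\frac{|\nabla v_\mu|^2}{\alpha}\le C\delta^4\Big(1+\int\rho^{-4}\Big)\le C\delta^d.
\]
As $\alpha\ge c\delta^2$, this proves \eqref{eq:eupper} for small real $\zeta$.

In the inner product $\int c_0\nabla v\cdot\nabla\bar\varphi$, the form with coefficient $\hat a$ defines a self-adjoint operator $K\ge0$, and $e_\mu=\mu(K+\mu)^{-1}(K+2\mu)^{-1}u(\cdot,0)$. Thus $\|e_\mu\|_V\le C/\mu$ for $\mu>0$, which covers the remaining real $\zeta$. The complex case follows from the spectral theorem, because
$|\lambda+\zeta^2|\ge(\lambda+|\zeta|^2)\Re\zeta/|\zeta|$ for $\lambda\ge0$.

Finally, let $|x-\hat x|\le\eta\delta$ with $\eta<1$. By \eqref{eq:grad},
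$-\alpha\Delta v_\mu=f+\nabla\alpha\cdot\nabla v_\mu=f(\hat x)+O(\eta+\delta)$. The same holds for $2\mu$, so
\[
-\Delta e_\mu=\frac{f(\hat x)}{2\delta^2c_0(\hat x)}\big(1+O(\eta+\delta)\big).
\]
Fix $\eta$ small and test with a nonnegative bump on this ball. Normalized in $V$, the bump has integral of order $\delta^{1+d/2}$. This gives \eqref{eq:elower}.
\end{proof}

\begin{theorem}\label{thm:rank}
Assume {\rm(N)}. There are $c,C>0$, independent of $\epsilon$ and of the admissible $\sigma$, such that
\[
k(\epsilon)\ge cL_\sigma^d\qquad\text{whenever }L_\sigma\ge C.
\]
If also $\partial D$ is analytic and the data are analytic on $\overline D$, then $k(\epsilon)\asymp L^d$ for each admissible $\sigma$.
\end{theorem}

\begin{proof}
Let $P$ be as in \eqref{eq:small} and let $\delta$ be small. By \eqref{eq:eupper}, the function
\[
E(\zeta)=\delta^2\zeta^{-1-d/2}(I-P)e_{\zeta^2}
\]
is bounded on $\Re\zeta>\delta/2$, uniformly in $\delta$. We have $v_\mu=(1+\mu)^{-1}u(\cdot,\hat y/(1+\mu))$. Hence, for a fixed large $R$, \eqref{eq:small} gives $\|E\|_V\le Ce^{-cL_\sigma}$ on $|\zeta-2R|\le R$.

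The map $\zeta\mapsto(\zeta-2R)/(\zeta+2R-\delta)$ takes the half-plane onto the unit disc. The image of $|\zeta-2R|\le R$ contains the disc of radius $1/5$ about $0$, and the image of $\delta$ has modulus $1-\delta/(2R)$. The three-circles theorem yields
\[
\delta^{1-d/2}\|(I-P)e_{\delta^2}\|_V=\|E(\delta)\|_V\le Ce^{-c\delta L_\sigma}.
\]
Take $\delta=A/L_\sigma$ with $A$ a large constant. Since
\[
|(e_{\delta^2},\theta_{\hat x})_V|\le\|(I-P)e_{\delta^2}\|_V+\|e_{\delta^2}\|_V\|P\theta_{\hat x}\|_V,
\]
Lemma~\ref{lem:bump} gives $\|P\theta_{\hat x}\|_V\ge c$. There are $c\delta^{-d}$ points $\hat x\in B_0$ for which the $\theta_{\hat x}$ have disjoint supports and are therefore orthonormal. Summing over them,
$k(\epsilon)=\operatorname{tr}P\ge\sum\|P\theta_{\hat x}\|_V^2\ge c\delta^{-d}$. The last assertion follows from Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}
The dependence on $\sigma$ cannot be improved in general. Take $D=(0,\pi)^2$, $c_0=1$, $f=\sin x_1\sin x_2$, and the modes $\cos2x_1+\cos2x_2$, $\cos x_1$, $\cos x_2$. Then (N) holds. The first $p$ terms of the Neumann series are sine polynomials of degree $O(p)$, so $k(\epsilon)\le CL_\sigma^2$ for small $\sigma$ and $L_\sigma\ge1$.
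\end{remark}

\begin{remark}
Truncation in the Frobenius norm, as in \cite{ElSu}, corresponds to $L^2(D)$ in place of $V$. On convex or smooth domains the theorem holds in that norm too. The truncation error is an orthogonal projection of $u$ in the stochastic variable, so it is bounded in $H^2(D)\otimes L^2(\Gamma)$. By interpolation, accuracy $\epsilon$ in $L^2$ gives accuracy $C\sqrt\epsilon$ in $V$.
\end{remark}

\subsection{Complex singularities}
Suppose now that the data are analytic near $0\in D$. By interior analytic regularity, $u$ is holomorphic in $(x,y)$ near the origin. Fix $S$, write $w=(x,y_S)$ and $z=y_T$, and let $\tau_r$ be the best error attainable in \eqref{eq:sep}.

Call a holomorphic germ \emph{controlled} if there are a product neighborhood and constants $q\in\mathbb N$ and $C,\theta>0$ with the following property. For every $r\ge1$, the germ is uniformly within $C\tau_r^\theta$ of a sum of $qr$ products $g(w)h(z)$ of continuous functions on that neighborhood. Control is preserved by linear combinations, multiplication by functions of $w$, freezing of variables, and changes of coordinates in $w$ or in $z$ separately.

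\begin{lemma}\label{lem:cont}
Every germ obtained from $u$ by analytic continuation is controlled.
\end{lemma}

\begin{proof}
We use the fact that the distance of a vector from a subspace is the supremum of its values under the unit functionals that annihilate the subspace. Near-best approximations can be chosen continuously in a parameter by a partition of unity.

On a small real box about the origin, take a best $L^2$ approximation $\sum_{i\le r}g_ih_i$, with $h_i$ orthonormal and $g_i(w)=(u(w,\cdot),h_i)$. Its error is at most $C\tau_r$. Apply Lemma~\ref{lem:two} to $(u(w,\cdot),h)$ for unit vectors $h$ orthogonal to the $h_i$. This gives
$\|u(w,\cdot)-\sum g_i(w)h_i\|_{L^2}\le C\tau_r^\theta$ for $w$ in a closed complex polydisc $K$. Next apply Lemma~\ref{lem:two} to $z\mapsto\int u(w,z)\,d\nu(w)$, for measures $\nu$ on $K$ of total variation one that annihilate the $g_i$. It follows that $u$ is controlled at the origin.

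Suppose that a function is holomorphic and bounded on a polydisc and controlled at its center. Use annihilating measures in the same way, with the three-circles theorem in place of Lemma~\ref{lem:two}, first in $w$ and then in $z$. The approximation property extends, with a smaller $\theta$, to the concentric polydisc of half the radius. Finitely many such steps cover any path.
\end{proof}

Let $q_1(y)$ and $q_2(x,y)$ be holomorphic near a point $\mathsf p$ at which they vanish. Choose $S'\subset S$ with $n=|S'|\ge1$, and assume that $\nabla_{y_{S'}}q_1\ne0$ and $\nabla_xq_2\ne0$ at $\mathsf p$. Define subspaces of $\C^T$, with all derivatives taken at $\mathsf p$, by
\begin{equation}\label{eq:E}
\begin{aligned}
E_1&=\operatorname{span}\{\nabla_zq_1,\ \partial_\eta\nabla_zq_1:\ \eta\in\C^{S'},\ \partial_\eta q_1=0\},\\
E_2&=\operatorname{span}\{\nabla_zq_2,\ \partial_\eta\nabla_zq_2:\ \eta\in\C^d_x,\ \partial_\eta q_2=0\}.
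\end{aligned}
\end{equation}
Their dimensions are at most $n$ and $d$. Maximal dimension is a form of the rotational curvature condition of \cite{PhSt}. Related statements about exact ranks, including their invariance under continuation, appear in \cite{AlLe}.

\begin{lemma}\label{lem:sing}
Let $v,\tilde v$ be holomorphic near $\mathsf p$ with $v(\mathsf p)\ne0$.
\begin{itemize}
\item[\rm(i)] If a continuation of $u$ equals $v/q_1$ near $\mathsf p$ and $\dim E_1=n$, then $r_S(\epsilon)\ge cL^n$. No function $q_2$ is needed in this case.
\item[\rm(ii)] If a continuation of $u$ equals $(v\log q_2+\tilde v)/q_1$ near $\mathsf p$ and $\dim(E_1+E_2)=n+d$, then $r_S(\epsilon)\ge cL^{n+d}$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (ii), with $s=n+d$. Translate $\mathsf p$ to the origin and freeze the variables in $S\setminus S'$. As coordinates for $w$, use $t_i=q_i|_{z=0}$, $i=1,2$, together with $n-1$ linear functions $y'$ of $y_{S'}$ and $d-1$ linear functions $x'$ of $x$. By hypothesis, the $s$ functions
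\[
z_1=-q_1,\quad z_2=-q_2,\quad z'=-\nabla_{y'}q_1,\quad z''=-\nabla_{x'}q_2\qquad(\text{evaluated at }w=0)
\]
have independent differentials. Complete them to coordinates for $z$ and freeze the other coordinates. Give weight $2$ to $t_1,t_2,z_1,z_2$ and weight $1$ to the remaining variables. The functions $\chi_i=t_i-q_i$ vanish at $z=0$. Up to terms of weight at least $3$, they are
\begin{equation}\label{eq:chi}
\chi_1=z_1+y'\cdot z',\qquad\chi_2=z_2+x'\cdot z''+B,
\end{equation}
where $B$ is bilinear in $y'$ and $(z',z'')$.

Two branches of $u$ differ by $2\pi i\,v/q_1$, so $v/q_1$ is controlled off $\{q_1q_2=0\}$. Consequently
\[
G=u-\frac{v}{q_1}\log t_2=\frac{v\log(1-\chi_2/t_2)+\tilde v}{t_1-\chi_1}
\]
is single valued and controlled at each point of a small torus $|t_1|=|t_2|=\rho$, all other variables being zero. By a partition of unity in $w$, $G$ is within $C\tau_r^\theta$ of a sum of $qr$ products on a fixed product neighborhood of this torus.

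Expand $G$ in a Laurent series in $t_1,t_2$ and a Taylor series in the other variables. Every monomial has weight at least $-2$. The part of weight $-2$ is obtained by inserting \eqref{eq:chi} and replacing $v,\tilde v$ by their values at the origin. Consider the multi-indices $\gamma=(i,\alpha,j,\beta)$ with $i\ge0$, $j\ge1$ and
$\|\gamma\|:=2i+|\alpha|+2j+|\beta|\le N$. Their number is $\nu\asymp N^s$. Associate with $\gamma$ the row monomial and column monomial
\[
t_1^{-i-|\alpha|-1}\,t_2^{-j-|\beta|}\,(y')^\alpha(x')^\beta,\qquad z_1^i(z')^\alpha z_2^j(z'')^\beta,
\]
of weights $-2-\|\gamma\|$ and $\|\gamma\|$. Let $\mathsf M$ be the $\nu\times\nu$ matrix of the coefficients in $G$ of the products of row and column monomials.

Row $\gamma$ vanishes in the columns of weight less than $\|\gamma\|$. In the columns of equal weight, it is given by the coefficient of $(y')^\alpha(x')^\beta$ in
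\[
-\frac{v(0)}{j+|\beta|}\,(z_1+y'\cdot z')^{i+|\alpha|}\,(z_2+x'\cdot z''+B)^{j+|\beta|}.
\]
Terms that involve $B$ contain a power of $z_1$ larger than $i$. The only other term is the diagonal one, and its coefficient has modulus at least $|v(0)|/N$. Thus $\mathsf M$ is triangular when the indices are ordered by weight and then by $i$.

Cauchy's formula shows that $\|\mathsf M\|_2\le C^N$ and that $\mathsf M$ is within $C^N\tau_r^\theta$ of a matrix of rank at most $qr$. Choose $N\le Cr^{1/s}$ with $\nu\ge2qr$. Multiplying the singular values of $\mathsf M$ gives
\[
(|v(0)|/N)^\nu\le|\det\mathsf M|\le C^{N\nu}\min\{1,\tau_r\}^{\theta\nu/2}.
\]
Hence $\tau_r\ge\exp(-Cr^{1/s})$, which proves (ii).

For (i), freeze $x$, take $G=v/(t_1-\chi_1)$ and $s=n$, and omit $t_2,x',z_2,z'',j,\beta$. The leading part of a row is now the coefficient of $(y')^\alpha$ in $v(0)(z_1+y'\cdot z')^{i+|\alpha|}$, and the same argument applies.
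\end{proof}

\section{Optimality of the matrix format}\label{sec:opt}
We now consider the whole sequence of modes, under the following assumptions.
\begin{itemize}
\item[(A1)] The functions $c_0$ and $f\not\equiv0$ are analytic in $D$. The modes $c_1,c_2,\ldots$ are linearly independent entire functions.
\item[(A2)] There is a ball $\B\subset\C^d$ centered at a point of $D$ such that every polynomial is a uniform limit, on $\overline D\cup\overline\B$, of linear combinations of modes.
\item[(A3)] For all large $m$ and all $T\subset\{1,\ldots,m\}$ with $|T|>m/2$, the vectors $(c_l(x),\nabla c_l(x))$, $l\in T$, span $\R^{d+1}$ at some $x\in D$.
\end{itemize}

Let $\psi>0$ be the first Dirichlet eigenfunction of $D$, with $-\Delta\psi=\kappa^2\psi$. It is continuous on $\overline D$. Center $\B$ at the origin. Reduce its radius $R$ so that $5\overline\B\cap\R^d\subset D$, the functions $c_0,f,\psi$ are holomorphic on $5\B$, and $\Re(\psi e^{-i\kappa x_1})>0$ on $\overline\B$.

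Let $X$ be the closure of the complex span of the modes in $C(\overline D\cup\overline\B)$. It contains every function that is continuous on $\overline D$ and holomorphic on $5\B$. Indeed, extend such a function continuously to $\R^d$ with compact support and convolve it with narrow Gaussians. The results are entire and converge uniformly on $\R^d$. Shifting the contour of integration inside $5\B$ shows that they also converge uniformly on $\overline\B$.

If $a\in C(\overline D)$ has no zeros, then $-\nabla\cdot a\nabla:V\to V'$ is Fredholm of index zero. To see this, choose a smooth $\chi$ with $|a\chi-1|\le1/2$. Multiplying the test functions by $\chi$ turns the form into a coercive form plus a compact one.

\subsection{A resonant coefficient}
We first construct a complex coefficient near which the solution has both singularities of Lemma~\ref{lem:sing}(ii).

\begin{lemma}\label{lem:res}
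Assume {\rm(A1)} and {\rm(A2)}. There are $a_*\in X$, having a continuous logarithm on $\overline D$, and $x^*\in\B$, with $a_*(x^*)=0\ne\partial_1a_*(x^*)$, such that the following hold.
\begin{itemize}
\item[\rm(i)] For complex symmetric matrix fields $A$ near $a_*I$ in $L^\infty(D)$, the system
\begin{equation}\label{eq:border}
-\nabla\cdot(A\nabla\phi_A)=\Lambda(A)f,\qquad\int_Df\phi_A=1
\end{equation}
has a unique solution $(\phi_A,\Lambda(A))\in V\times\C$. It is holomorphic in $A$, and
\begin{equation}\label{eq:deriv}
\Lambda(a_*)=0,\qquad\Lambda'(A)G=\int_DG\nabla\phi_A\cdot\nabla\phi_A.
\end{equation}
The function $\phi_*=\phi_{a_*}$ is analytic in $D$, $\phi_*(0)\ne0$, and neither $\partial_1\phi_*$ nor $\nabla\phi_*\cdot\nabla\phi_*$ vanishes identically.
\item[\rm(ii)] For $a$ near $a_*$ in $X$, the function $\phi_a$ can be continued from $x=0$, holomorphically in $(x,a)$, to a function of the form $v\log a+\tilde v$ near $x^*$. Here $v,\tilde v$ are holomorphic in $(x,a)$ and $v\ne0$.
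\end{itemize}
\end{lemma}

\begin{proof}
\emph{An explicit null vector.} Let $H$ be an entire solution of $\Delta H+\kappa^2H=0$ without zeros on $\overline D$. Since
$\nabla\cdot(H^2\nabla(\varphi/H))=H(\Delta+\kappa^2)\varphi$, the operator with coefficient $H^2$ has a one-dimensional kernel. For small $\eta>0$ set
\begin{equation}\label{eq:explicit}
a_H=H(H+\eta\psi),\qquad\Phi_H=\log(1+\eta\psi/H)\in V.
\end{equation}
The field $a_H\nabla\Phi_H=\eta(H\nabla\psi-\psi\nabla H)$ is divergence free. The dimension of the kernel cannot increase under a small perturbation, so $\Phi_H$ spans the kernel for $a_H$. We start from
\[
H_0=e^{i\kappa x_1}\big(1-e^{-2i\kappa(x_1-iR/2)}\big)
\]
and fix a small $\eta$. The second factor has positive real part for $\Im x_1<R/2$. Therefore $a_{H_0}$ has a continuous logarithm on $\overline D$ and no zeros in $\overline\B\cap\{\Im x_1<R/2\}$. Near $(iR/2,0)$ it is the product of $x_1-iR/2$ and a function without zeros.

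\emph{Continuation of local solutions.} Let $a$ be close to $a_{H_0}$ in $X$, and let $\phi$ solve $-\nabla\cdot(a\nabla\phi)=\Lambda f$ on the real ball $|x|<R$, for some constant $\Lambda$. Write $x=(x_1,x')$. Near $(iR/2,0)$ the zero set of $a$ is a graph $x_1=\zeta(x')$. In the coordinates $t=x_1-\zeta(x')$ and $x'$, with $\Theta=t\partial_t$, the equation has the Fuchsian form (cf.\ \cite{BaGo})
\begin{equation}\label{eq:fuchs}
\Theta^2\phi=\Theta(t\mathcal D_1\phi)+t\mathcal D_2\phi+tg.
\end{equation}
Here $\mathcal D_j$ is a differential operator in $x'$ of order at most $j$. Its coefficients and $g$ are holomorphic on a polydisc of radius $2r$. The number $r$ and the bounds on the coefficients are uniform in $a$, and we take $r$ small compared with $R$.

Fix $t_0=-i|t_0|$, with $|t_0|$ small in terms of these bounds, and let
\[
\Omega=\{x\in\C^d:\ |\Re x|+|\Im x|<R,\ \ \Im x_1<(R-|t_0|)/2\}.
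\]
If $a$ is close enough to $a_{H_0}$, then $a\ne0$ on $\Omega$, and $\Omega$ contains $\{t=t_0,\ \|x'\|_\infty\le r\}$.

We use the following case of a theorem of Bony and Schapira \cite[Th\'eor\`eme~2.1]{BoSc}. Suppose that an equation has principal part $\Delta$, and that its coefficients and right-hand side are holomorphic in a convex open set $\Omega$ containing a real ball. Suppose also that every hyperplane $\Re(\vartheta\cdot x)=s$ with $\vartheta\cdot\vartheta=0$, $\vartheta\ne0$, that meets $\Omega$ also meets the ball. Then every analytic solution on the ball extends holomorphically to $\Omega$. In our case we can normalize $|\Re\vartheta|=|\Im\vartheta|=1$, and a hyperplane that meets $\Omega$ has $|s|<R$. So $\phi$ extends to $\Omega$.

Let $\mathcal I\varphi=\int_{t_0}^t\varphi\,dt/t$. Equation \eqref{eq:fuchs} becomes
\begin{equation}\label{eq:volt}
\phi=\alpha_0(x')+\alpha_1(x')\log(t/t_0)+\mathcal I^2(tg)+\mathcal I(t\mathcal D_1\phi)+\mathcal I^2(t\mathcal D_2\phi),
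\end{equation}
where $\alpha_0,\alpha_1$ are given by the Cauchy data at $t=t_0$. The class of functions $v\log t+\tilde v$, with $v,\tilde v$ holomorphic at $t=0$, is preserved by $\mathcal It\mathcal D_1$ and $\mathcal I^2t\mathcal D_2$. This is because the coefficient of $\log t$ vanishes at $t=0$ after the first integration.

Solve \eqref{eq:volt} by its Neumann series on $|\log(t/t_0)|\le7$, $\|x'\|_\infty\le r/2$. The $j$th term is a sum of $2^j$ expressions. Each has $j$ factors $t$, some number $n\le2j$ of integrations, and at most $n$ derivatives in $x'$. By Cauchy's estimates, each is bounded by a fixed multiple of
\[
(C|t_0|)^j(Cn)^n\,7^n/n!\le(C'|t_0|)^j.
\]
The series therefore converges if $|t_0|$ was chosen small. Its partial sums $v_j\log t+\tilde v_j$ converge on two consecutive sheets over $|t|=2|t_0|$. Hence $v_j$ and $\tilde v_j$ converge on that circle, and inside it by the maximum principle. By uniqueness for the Cauchy problem, $\phi=v\log t+\tilde v$ for $0<|t|<2|t_0|$. Since $a/t$ has no zeros, we may replace $\log t$ by $\log a$.

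\emph{Choice of $a_*$.} We need $\int f\Phi_H\ne0$, and we obtain it by Calder\'on's product argument \cite{Cal}. Let
$H=H_0+s_1e^{i\kappa\theta_1\cdot x}+s_2e^{i\kappa\theta_2\cdot x}$ with real unit vectors $\theta_1,\theta_2$. If $\int f\Phi_H$ vanished for all small $s_1,s_2$ and all $\theta_1,\theta_2$, differentiation would give
\[
\int_Df\,\big(H_0^{-2}-(H_0+\eta\psi)^{-2}\big)\,e^{i\kappa(\theta_1+\theta_2)\cdot x}\,dx=0.
\]
The sums $\theta_1+\theta_2$ fill a ball, and the middle factor has no zeros in $D$. This would force $f=0$. We can thus choose such an $H$ arbitrarily close to $H_0$, and we set $a_*=a_H$ and $x^*=(\zeta(0),0)$.

The system \eqref{eq:border} is Fredholm of index zero. It is injective at $a_*$: testing the homogeneous system with $\Phi_H$ gives $\Lambda=0$, and then $\phi=0$. This proves solvability and holomorphy, and \eqref{eq:deriv} follows by differentiation. The function $\phi_*$ is a multiple of $\Phi_H$. At a maximum point of $\psi$ its gradient is a nonzero multiple of $\nabla H$, which is close to $(\partial_1H_0,0)\ne0$. This completes (i).

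For (ii), it remains to check the dependence on $a$. Near $x=0$, $\phi_a$ is holomorphic in $(x,a)$ by interior regularity. On finite-dimensional families of $a$, Hartogs' lemma extends this to $x\in\Omega$. Let $\Omega'\Subset\Omega$ be a domain containing $0$. The sets $\{a:\sup_{\Omega'}|\phi_a|\le j\}$ are closed by Montel's theorem, so one of them has an interior point by Baire's theorem. Zorn's theorem \cite{Zorn} states that a map on a domain in a Banach space is holomorphic if it is holomorphic on complex lines and bounded near one point. Thus $a\mapsto\phi_a\in H^\infty(\Omega')$ is holomorphic, and so are $v$ and $\tilde v$ by \eqref{eq:volt}. At $a=a_*$, formula \eqref{eq:explicit} shows that $v$ is a nonzero constant.
\end{proof}

\subsection{Layered perturbations}
Next we adjust the derivatives of $\Lambda$. The tool is the classical homogenization of layered media \cite{MuTa}, with complex layers chosen to leave the effective coefficient unchanged. Fix a real ball $D'\Subset D\setminus5\overline\B$.

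\begin{lemma}\label{lem:layer}
Let $a\in X$ be close to $a_*$, $j\in\{1,2\}$ and $\delta>0$. For every sufficiently small complex $\beta\in C_c(D')$ there are $a_N\in X$, with $\|a_N-a\|_X<\delta$ and $a_N=a$ on $\B$, such that for small $g\in X$
\begin{equation}\label{eq:layer}
\lim_{N\to\infty}\Lambda(a_N+g)=\Lambda(a+g)+\int_D\beta\,g^j(\partial_1\phi_a)^2+O(\|g\|_X^{j+1}).
\end{equation}
On finite-dimensional spaces of $g$, the derivatives converge as well.
\end{lemma}

\begin{proof}
Let $\alpha(x,t)$ be continuous, $2\pi$-periodic in $t$, and close to $a_*(x)$. Write $\langle\cdot\rangle$ for the mean in $t$. We claim that
\begin{equation}\label{eq:hom}
\Lambda\big(\alpha(x,Nx_1)\big)\to\Lambda\big(\operatorname{diag}(\langle\alpha^{-1}\rangle^{-1},\langle\alpha\rangle,\ldots,\langle\alpha\rangle)\big).
\end{equation}
The solutions $\phi_N$ of \eqref{eq:border} and the fluxes $J_N=\alpha(x,Nx_1)\nabla\phi_N$ are bounded. Pass to weak limits $\phi$ and $J$. Let $\varphi_N=\varphi e^{inNx_1}/(inN)$ with $\varphi\in C_c^\infty(D)$ and an integer $n\ne0$. Insert $\varphi_N$ in the equation, and in the identity $\int\partial_k\phi_N\,\partial_1\varphi_N=\int\partial_1\phi_N\,\partial_k\varphi_N$ for $k\ge2$. This shows that $e^{inNx_1}J_{N,1}$ and $e^{inNx_1}\partial_k\phi_N$ tend weakly to zero. Approximating $\alpha^{\pm1}$ by trigonometric polynomials in $t$, we obtain $\partial_1\phi=\langle\alpha^{-1}\rangle J_1$ and $J_k=\langle\alpha\rangle\partial_k\phi$. Uniqueness in \eqref{eq:border} gives \eqref{eq:hom}.

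Now let $P(t)=1+\eta e^{it}+\sum_{n=0}^3s_ne^{-int}$ with $\eta>0$ small. At $s=0$,
\[
\langle P^k\rangle=1,\qquad\partial_{s_n}\langle P^k\rangle=k\binom{k-1}{n}\eta^n.
\]
For $k=1,-1,-2,-3$ this Jacobian is nonsingular, since $\binom{k-1}{n}$ is a polynomial of degree $n$ in $k$. We can therefore choose $s=s(x)$ continuously, with $s=0$ where $\beta=0$, so that
$\langle P^{-j-1}\rangle=1+(-a)^{j-1}\beta$ and the other three means equal one. Outside $D'$, let $\eta$ decrease continuously so that it vanishes on $5\B$; this does not change the means. Put $a_N=a(x)P(x,Nx_1)$. For $\alpha=aP+g$, expansion in powers of $g$ gives
\[
\langle\alpha\rangle=a+g,\qquad\langle\alpha^{-1}\rangle^{-1}=a+g+\beta g^j+O(|g|^{j+1}).
\]
Then \eqref{eq:layer} follows from \eqref{eq:hom} and \eqref{eq:deriv}. The derivatives converge by Vitali's theorem.
\end{proof}

By (A2) and \eqref{eq:deriv}, there is $l_0$ with $\Lambda'(a_*)c_{l_0}\ne0$. Consider the set
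\[
\mathcal Q=\{(a,x):\ \Lambda(a)=0,\ a(x)=0\}
\]
near $(a_*,x^*)$. The implicit function theorem gives convex neighborhoods $\mathcal B\subset X$ of $a_*$ and $\mathcal B'\subset\C^{d-1}$ of $0$, and a holomorphic map
\[
\Pi:\mathcal B\times\mathcal B'\to\mathcal Q,\qquad\Pi(a,x')=\big(a+t(a)c_{l_0},\,(x_1,x')\big),
\]
with $t(a)=O(|\Lambda(a)|)$ and $a+t(a)c_{l_0}\in\mathcal B$. We take the neighborhoods so small that Lemmas~\ref{lem:res} and~\ref{lem:layer} apply throughout. We also arrange that every $a\in\mathcal B$ has no zeros on $\overline D$, $\phi_a(0)\ne0$, and $\partial_1\phi_a\not\equiv0$ on $D'$.

At a point $(a,x)\in\mathcal Q$, form the spaces \eqref{eq:E} with $q_1=\Lambda(a+\sum y_lc_l)$ and $q_2=a+\sum y_lc_l$. Call the point \emph{$m$-regular} if $\Lambda'(a)c_l\ne0$ for $1\le l\le m$ and, for all disjoint $S',T\subset\{1,\ldots,m\}$ with $n=|S'|\ge1$,
\begin{equation}\label{eq:reg}
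\begin{aligned}
\dim E_1&=n&&\text{if }|T|\ge n,\\
\dim(E_1+E_2)&=n+d&&\text{if }|T|\ge n+d\text{ and }|T|>m/2.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:reg}
Assume {\rm(A1)--(A3)}. For each large $m$ there is a holomorphic function $\Delta_m\not\equiv0$ on $\mathcal B\times\mathcal B'$ such that $\Pi(a,x')$ is $m$-regular whenever $\Delta_m(a,x')\ne0$.
\end{lemma}

\begin{proof}
There are finitely many conditions, each expressed by holomorphic minors, and $\mathcal B\times\mathcal B'$ is connected. It suffices to satisfy each condition at one point and to multiply the corresponding minors. We treat the second line of \eqref{eq:reg}. The first line follows by omitting $E_2$.

We have $\dim E_2=d$ if the vectors in (A3) span at $x$, which holds outside a proper analytic subset of $\C^d$. There is $g\in X$ with $g=1$ on $\B$ and $\Lambda'(a_*)g=0$, because $\nabla\phi_*\cdot\nabla\phi_*\not\equiv0$ on $D'$. Moving in this direction changes $x_1$. Hence the $x$ component of $\Pi$ covers an open set, and we can find a point with $\dim E_2=d$.

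At this point apply Lemma~\ref{lem:layer} with $j=1$, followed by $\Pi$. Since $\Lambda(a_N)\to0$, the correction $t(a_N)$ tends to zero, and the spaces $E_2$ converge. The linear map
\[
\beta\mapsto\Big(\int\beta\,c_l\,(\partial_1\phi_a)^2\Big)_{1\le l\le m}
\]
is onto $\C^m$, since a nontrivial combination of modes vanishes only on a null set. For suitable $\beta$ and large $N$, we reach a point where also $\Lambda'(a)c_l\ne0$ for all $l\le m$ and $\nabla_zq_1\notin E_2$.

Choose a basis of the kernel of $\nabla_{y_{S'}}q_1$. Choose also $n-1$ independent vectors in $\C^T$ that annihilate $E_2$ and $\nabla_zq_1$; they exist because $|T|\ge n+d$. Let $g_i$ and $\tilde g_i$, $1\le i<n$, be the corresponding combinations of modes. It remains to make the matrix $[\Lambda''(a)(g_i,\tilde g_k)]$ nonsingular. In the limit, Lemma~\ref{lem:layer} with $j=2$ leaves the first derivatives unchanged and adds to this matrix
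\[
\mathsf K(\beta)=\Big[2\int\beta\,g_i\tilde g_k\,(\partial_1\phi_a)^2\Big].
\]
By (A1), $\det[g_i(x^{(k)})]\det[\tilde g_i(x^{(k)})]\ne0$ for almost all choices of $n-1$ points $x^{(k)}\in D'$. Choose them to be Lebesgue points at which $(\partial_1\phi_a)^2\ne0$. If $\beta_0$ approximates the sum of their point masses, then $\mathsf K(\beta_0)$ is nonsingular. Taking $\beta=s\beta_0$ with small $s\ne0$, and then $N$ large, completes the proof.
\end{proof}

\subsection{Ranks and storage}
We can now combine these results.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}. There is $m_0$ such that for each $m\ge m_0$ there is $M>m$ with the following properties.
\begin{itemize}
\item[\rm(a)] For almost every $(y_{m+1},\ldots,y_M)$ in a neighborhood of $0\in\R^{M-m}$, the problem with $m$ random variables and mean $c_0+\sum_{l=m+1}^My_lc_l$ satisfies
\begin{equation}\label{eq:main}
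r_S(\epsilon)\ge cL^{\min\{|S|+d,\;m-|S|\}},\qquad\mathcal N(\epsilon)\ge cL^{m+d}
\end{equation}
for every admissible $\sigma$, every proper subset $S$, and all small $\epsilon$. The constant may depend on the problem, including $m$ and $\sigma$.
\item[\rm(b)] If moreover $\partial D$ is analytic and $c_0,f$ are analytic on $\overline D$, then all bounds in {\rm(a)} are sharp. The matrix format attains accuracy $\epsilon$ with
\[
k\le Ck(\epsilon),\qquad kN_\xi\le C\mathcal N(\epsilon).
\]
\item[\rm(c)] With the unperturbed mean $c_0$, every truncation with at least $M$ random variables satisfies $\mathcal N(\epsilon)\ge cL^{m+d}$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $a_*$ has a continuous logarithm, it is joined to $c_0$ by a path of continuous functions without zeros on $\overline D$. Approximate this path by a polygon, using (A2). We obtain $m_0\ge\max\{l_0,2d\}$ and a path in $\C^{m_0}$ from $0$ to a point $y^*$, along which $a(\cdot,y)$ has no zeros on $\overline D$, with $a(\cdot,y^*)\in\mathcal B$. Enlarge $m_0$ so that Lemma~\ref{lem:reg} holds for $m\ge m_0$.

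The span of the modes is dense in $X$. So for large $M$, the function $\Delta_m(a(\cdot,y),x')$ does not vanish identically on the convex set of $(y,x')\in\C^M\times\mathcal B'$ with $a(\cdot,y)\in\mathcal B$. This set contains $(y^*,0,0)$. For almost every small real $(y_{m+1},\ldots,y_M)$, we can therefore choose $(y_1,\ldots,y_m)$ and $x'$ with $\Delta_m\ne0$. The map $\Pi$ changes only the parameter $y_{l_0}$. It thus produces an $m$-regular point belonging to the problem in (a). Its parameter value is joined to $0$ through coefficients without zeros on $\overline D$.

By the analytic Fredholm theorem, the operator is invertible outside a proper analytic subset of this connected parameter region. Such a subset does not disconnect the region. By interior regularity, $u$ can be continued in $y$, with $x$ near $0$, to points arbitrarily close to the chosen parameter value. There $u=\phi_a/\Lambda(a)$, which is the form in Lemma~\ref{lem:sing}(i). Continuing in $x$ by Lemma~\ref{lem:res}(ii), we reach the form in Lemma~\ref{lem:sing}(ii).

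Let $T$ be the complement of $S$. If $|T|\le|S|$, apply Lemma~\ref{lem:sing}(i) with $n=|T|$. If $|T|>|S|\ge1$, apply Lemma~\ref{lem:sing}(ii) with $n=\min\{|S|,|T|-d\}$. For $1\notin S$, projection onto polynomials of degree $CL$ in $y_1$ shows that
\[
r_{S\cup\{1\}}(2\epsilon)\le CL\,r_S(\epsilon).
\]
So the case $S=\emptyset$ follows from $S=\{1\}$. This proves the rank bounds.

Given a tree, assign weight $d$ to the leaf $x$ and weight $1$ to each other leaf. Starting at an interior vertex, move into any branch of weight larger than $(m+d)/2$. This process ends at an interior vertex whose branches have weights $\omega_e\le(m+d)/2$. The rank bounds give $r_e\ge cL^{\omega_e}$. The core at this vertex therefore has $\prod_er_e\ge cL^{m+d}$ entries, which proves (a). Part (b) follows from Proposition~\ref{prop:upper}.

In (c), the parameters $y_{m+1},\ldots,y_M$ are variables of the problem. We can continue in them to an $m$-regular point and freeze them there. The same argument applies, with weight zero for the leaves $y_l$, $l>m$.
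\end{proof}

\begin{remark}
Part (c) excludes, for the given mean, any bound $\mathcal N(\epsilon)\le C(m)L^q$ with $q$ independent of $m$. The exact exponent is proved only under the perturbation in (a). That perturbation amounts to freezing finitely many discarded KL variables at small generic values instead of at zero.
\end{remark}

\section{Benchmark problems}\label{sec:bench}
We check the hypotheses for the two covariance functions of \cite{ElSu}, with $c_0=1$, $f=1$ and any correlation length $b>0$. In both cases the eigenfunctions are entire, so (A1) holds.

For (A3) we use the following observation. Suppose that the spanning condition fails for a set $T$ with $|T|>m/2$, and fix $l_1\in T$. By the constant rank theorem, near some point of $D$ all quotients $c_l/c_{l_1}$, $l\in T$, are functions of $d-1$ local coordinates. Vanishing to order $n$ at this point imposes at most $n^{d-1}$ linear conditions on their span. Hence there is a combination $g$ of the first $m$ modes such that
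\begin{equation}\label{eq:vanish}
\|g\|_{L^2(D)}=1,\qquad g\text{ vanishes to order }n\asymp m^{1/(d-1)}\text{ at a point of }D.
\end{equation}
It suffices to exclude \eqref{eq:vanish} for large $m$.

\subsection{Exponential covariance}
Let $D=(-1,1)^2$, with correlation function $\exp(-\|x-\tilde x\|_1/b)$. The modes are multiples of $\varphi_i(x_1)\varphi_j(x_2)$, with eigenvalues of order $(1+i)^{-2}(1+j)^{-2}$ \cite{GhSp}. Here $\varphi_i(t)$ is $\cos\omega_it$ for even $i$ and $\sin\omega_it$ for odd $i$. The frequencies $\omega_i\in(i\pi/2,(i+1)\pi/2)$ are the positive zeros of
\[
F_0(\omega)=b\omega\sin\omega-\cos\omega\quad\text{and}\quad F_1(\omega)=b\omega\cos\omega+\sin\omega,
\]
respectively. The first mode has a unique nondegenerate maximum at the origin. The next two vanish there and have independent gradients. Thus (N) holds for $m\ge3$.

For (A2), it suffices to approximate polynomials in one variable on $[-1,1]\cup\{|t|\le1/2\}$ and to take products. Let $\nu$ be a measure on this set that annihilates all $\varphi_i$. The zeros of $F_0$ and $F_1$ are real and simple, as they come from a positive Sturm--Liouville problem. Hence
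\[
\frac1{F_0(\omega)}\int\cos\omega t\,d\nu(t),\qquad\frac1{F_1(\omega)}\int\sin\omega t\,d\nu(t)
\]
are entire functions of order at most one. They are $O(1/|\omega|)$ on the four rays $|\Re\omega|=|\Im\omega|$, so they vanish by the Phragm\'en--Lindel\"of principle. Thus $\nu$ annihilates all polynomials, and (A2) follows from the Hahn--Banach theorem.

If a mode containing $\varphi_i$ is among the first $m$, counting the larger eigenvalues gives $m\ge c\,i\log(1+i)$. All frequencies of the function $g$ in \eqref{eq:vanish} are therefore $O(m/\log m)$. With $n\asymp m$, Taylor's theorem gives
\[
|g|\le C\sqrt m\,(Cm/\log m)^n/n!\to0\quad\text{on }D,
\]
a contradiction. So (A3) holds.

For this benchmark we conclude that $cL^2\le k(\epsilon)\le CL^3$ for all $m\ge3$ and all admissible $\sigma$. In the setting of Theorem~\ref{thm:main}(a), we also have $cL^{m+2}\le\mathcal N(\epsilon)\le CL^{m+3}$.

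\subsection{Squared exponential covariance}
Let $D$ be any bounded Lipschitz domain, with correlation function
$r(x,\tilde x)=\exp(-(x-\tilde x)\cdot(x-\tilde x)/b^2)$ and eigenvalues $\lambda_l$. The covariance operator is injective, so the modes are complete in $L^2(D)$. Suppose that a compactly supported measure $\nu$ on $\C^d$ annihilates them. Then $\int r(x,\cdot)\,d\nu(x)$ is orthogonal to all modes, and so it vanishes identically. It follows that $\nu$ annihilates every $x^\alpha e^{-x\cdot x/b^2}$, and hence every entire function. This proves (A2).

It also follows that polynomials can be approximated by modes in $C^2(\overline D)$. Approximate $1,x_1,\ldots,x_d$ and $|x-x_0|^2-1$, where $x_0\in D$, and scale the last approximation to have minimum $-1$. This gives (N) for large $m$.

The function $g$ in \eqref{eq:vanish} is the image under the covariance operator of a function of norm at most $1/\lambda_m$. It is therefore bounded by $C/\lambda_m$ on any fixed complex ball. The Schwarz lemma gives $1\le C2^{-n}/\lambda_m$. On the other hand,
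\[
r(x,\tilde x)=e^{-|x|^2/b^2}e^{-|\tilde x|^2/b^2}\sum_\alpha\frac{(2/b^2)^{|\alpha|}}{\alpha!}\,x^\alpha\tilde x^\alpha.
\]
Keep the terms with $|\alpha|\le N$, where $N\asymp m^{1/d}$ is chosen so that there are at least $m$ of them. The Gram matrix of these weighted monomials has smallest eigenvalue at least $e^{-CN}$. Thus $\lambda_m\ge e^{-CN}/N!\ge\exp(-Cm^{1/d}\log m)$. For large $m$ this contradicts $n\asymp m^{1/(d-1)}$, and (A3) holds.

On the square, (N) already holds for $m\ge3$. The kernel $K(t-s)$, with $K(t)=e^{-t^2/b^2}$, is strictly totally positive. Its eigenvalues $\mu_i$ on $[-1,1]$ are simple, and the eigenfunction $\varphi_i$ has $i$ interior zeros \cite{Pin}. We may take $\varphi_0$ positive and even, and $\varphi_1$ odd and positive on $(0,1)$. Convolution with $K$ preserves even functions that decrease in $|t|$, so $\varphi_0$ is such a function by power iteration. Then
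\[
\mu_0\varphi_0''(0)=2K'(1)\varphi_0(1)-\int_{-1}^1K'\varphi_0'<0,\qquad\mu_1\varphi_1'(0)=-\int_{-1}^1K'\varphi_1>0,
\]
and (N) follows as before.

The bounds stated for the exponential covariance therefore hold on the square for this covariance too. If $\partial D$ is analytic and $m$ is large, then $k(\epsilon)\asymp L^d$, and all three parts of Theorem~\ref{thm:main} apply.

\section{Conclusions}\label{sec:concl}
We have shown that a small variance only rescales the number of digits delivered by a given rank. This led to the lower bound $cL^d$ for the rank of the solution matrix under condition (N). Under (A1)--(A3), with many modes and a generic mean, it led to lower bounds for every separation of the variables. For analytic boundaries and data these bounds are sharp, and the two-factor format is then optimal, up to a constant, among tree tensor networks with dense cores.

The results are asymptotic in $\epsilon$. The numbers $m_0$ and $M$ and the constants are not explicit, so substantial gains from tensor formats at moderate accuracy are not excluded. We have not removed the perturbation of the mean from the sharp storage bound. On the square, where the upper bound must resolve the corners, one power of $L$ separates the lower and upper bounds.

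\begin{thebibliography}{99}
\bibitem{AlLe} A. Al Helal and J. Lebl, \emph{Hermitian rank in ideal powers}, arXiv:2503.05976, 2025.
\bibitem{BaCo} M. Bachmayr and A. Cohen, \emph{Kolmogorov widths and low-rank approximations of parametric elliptic PDEs}, Math. Comp., 86 (2017), pp.~701--724.
\bibitem{BCD} M. Bachmayr, A. Cohen, and W. Dahmen, \emph{Parametric PDEs: sparse or low-rank approximations?}, IMA J. Numer. Anal., 38 (2018), pp.~1661--1708.
\bibitem{BaYa} M. Bachmayr and H. Yang, \emph{Sparse and low-rank approximations of parametric elliptic PDEs: the best of both worlds}, arXiv:2506.19584, 2025.
\bibitem{BaGr} J. Ballani and L. Grasedyck, \emph{Hierarchical tensor approximation of output quantities of parameter-dependent PDEs}, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp.~852--872.
\bibitem{BaGo} M. S. Baouendi and C. Goulaouic, \emph{Cauchy problems with characteristic initial hypersurface}, Comm. Pure Appl. Math., 26 (1973), pp.~455--475.
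\bibitem{BoSc} J.-M. Bony and P. Schapira, \emph{Existence et prolongement des solutions holomorphes des \'equations aux d\'eriv\'ees partielles}, Invent. Math., 17 (1972), pp.~95--105.
\bibitem{Cal} A. P. Calder\'on, \emph{On an inverse boundary value problem}, in Seminar on Numerical Analysis and its Applications to Continuum Physics, Soc. Brasil. Mat., 1980, pp.~65--73.
\bibitem{ElSu} H. C. Elman and T. Su, \emph{A low-rank multigrid method for the stochastic steady-state diffusion problem}, arXiv:1612.05496, 2016; SIAM J. Matrix Anal. Appl., 39 (2018), pp.~492--509.
\bibitem{GhSp} R. G. Ghanem and P. D. Spanos, \emph{Stochastic Finite Elements: A Spectral Approach}, Springer, 1991.
\bibitem{GiTr} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{GuBa} B. Guo and I. Babu\v{s}ka, \emph{The $h$-$p$ version of the finite element method}, Comput. Mech., 1 (1986), pp.~21--41 and 203--220.
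\bibitem{KhSc} B. N. Khoromskij and C. Schwab, \emph{Tensor-structured Galerkin approximation of parametric and stochastic elliptic PDEs}, SIAM J. Sci. Comput., 33 (2011), pp.~364--385.
\bibitem{KrTo} D. Kressner and C. Tobler, \emph{Low-rank tensor Krylov subspace methods for parametrized linear systems}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~1288--1316.
\bibitem{MaSc} C. Marcati and C. Schwab, \emph{Expression rates of neural operators for linear elliptic PDEs in polytopes}, arXiv:2409.17552, 2024.
\bibitem{MoNi} C. B. Morrey and L. Nirenberg, \emph{On the analyticity of the solutions of linear elliptic systems of partial differential equations}, Comm. Pure Appl. Math., 10 (1957), pp.~271--290.
\bibitem{MuTa} F. Murat and L. Tartar, \emph{$H$-convergence}, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, pp.~21--43.
\bibitem{PhSt} D. H. Phong and E. M. Stein, \emph{Hilbert integrals, singular integrals, and Radon transforms I}, Acta Math., 157 (1986), pp.~99--157.
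\bibitem{Pin} A. Pinkus, \emph{Spectral properties of totally positive kernels and matrices}, in Total Positivity and Its Applications, Kluwer, 1996, pp.~477--511.
\bibitem{Webb} M. Webb, \emph{Low-rank approximation of analytic kernels}, arXiv:2509.14017, 2025.
\bibitem{Zorn} M. A. Zorn, \emph{Characterization of analytic functions in Banach spaces}, Ann. of Math., 46 (1945), pp.~585--593.
\end{thebibliography}

\end{document}
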